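\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Joint}{\mathrm{Joint}}
\newcommand{\LSN}{\mathrm{LSN}}
\newcommand{\Sym}{\mathrm{Sym}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Sum-of-Squares Barriers for the Joint Reweighting Program\\ in Robust Halfspace Learning:\\ A Pseudo-Marginal Construction}
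\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reweighted-hinge method needs bounds on the projections $w\cdot x$ that are certified for all directions $w$ at once. \citet{Li26} measures the degree of such certificates one direction at a time, through the Christoffel function, and asks for Sum-of-Squares (SoS) lower bounds on the joint program. We prove such bounds, and they show that the one-directional degree does not control the joint degree. We construct isotropic laws on $\R^d$ whose marginals are all nearly Gaussian, in total variation and in any prescribed number of moments, although SoS of degree $\Omega(\log d/\log\log d)$ cannot exclude a direction whose marginal is a prescribed standardized polynomial of a Gaussian. Three unconditional barriers follow. A \emph{band barrier}: on a law that is certifiably hypercontractive at every degree, a band whose mass is certified at degree $6$ in each direction needs joint degree $\Omega(\log d/\log\log d)$. A \emph{degree-$2t$ outlier barrier}: for every $t\ge2$ there is a law on which degree $2t$ certifies the rate $t\eta^{1-1/2t}$, and degree $\Omega(\log d/\log\log d)$ gains only a factor $O(\log^{1/4t}(1/\eta))$, although the true rate is $O(\eta\sqrt{\log(1/\eta)})$. A \emph{collapse theorem}: on one sequence of laws, degree $o(\log d/\log\log d)$ certifies in the limit exactly what degree $2$ certifies. Under randomized ETH the construction also shows that, for data with only a second-moment bound, no efficient proper learner tolerates noise $\eta>(\gamma/\bar\sigma)^2$.
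\end{abstract}

\section{Introduction}

A learner receives labelled examples, an $\eta$ fraction of them chosen by an adversary \citep{KL93}, and must find a halfspace that is accurate on the rest. When the clean data has margin $\gamma$, one approach is to compute weights that suppress outliers and then minimize the weighted hinge loss \citep{Talwar20,Shen25}. The analysis rests on two facts about the projections $w\cdot x$. Bands must carry enough clean mass, and no $\eta$ fraction of the weighted sample may contribute much to the hinge gradient. A variance constraint bounds this contribution by $O(\sqrt\eta)$. \citet{Li26} uses a degree-$2t$ SoS constraint instead and obtains $O(t\eta^{1-1/2t})$.

Li also proposes an account of what degree buys. Along a fixed direction, the first $2t$ moments leave room for mass $\lambda_{t+1}(c)\asymp c^{-2t}$ at a distant point $c$, where $\lambda_{t+1}$ is the Christoffel function of the marginal. The dimension plays no part in this account. The program, however, needs a single SoS identity in the indeterminate $w\in\R^d$. Lower bounds for this joint problem are left open for $t\ge2$, as is an outlier barrier beyond $t=1$ \citep[Remarks 3.1 and 3.5, Section 5.2]{Li26}.

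We show that the joint problem has a barrier that no single direction reveals. In all our SoS instances, every marginal is as close to $N(0,1)$ as we like, in as many moments as we like. One-directional certificates of constant degree therefore do essentially as well as they do for a Gaussian. Joint certificates fail up to degree nearly $\log d$.

\paragraph{The band barrier.}
Our first instance (Theorem~\ref{thm:band}) has an SoS certificate of $\E(w\cdot X)^{2t}\le(4t)^{2t}\|w\|^{2t}$ for every $t$. This is the moment hypothesis that Li's algorithm uses. One polynomial of degree $6$ shows that the band $[1,4]$ has constant mass in every direction. Yet SoS of degree $\Omega(\log d/\log\log d)$ cannot refute that the entire support lies in a halfspace $\{w\cdot x\le1/\sqrt2\}$.

\paragraph{The degree-$2t$ outlier barrier.}
Let $\LSN_D(\eta)$ be the best bound on the dirty gradient that a degree-$D$ joint certificate gives. For every $t\ge2$ and $\eta\le e^{-5t}$, Theorem~\ref{thm:outlier} constructs a law on which Li's degree-$2t$ program is feasible and
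\[
 \frac{t\,\eta^{1-1/2t}}{60\log^{1/4t}(1/\eta)}\ \le\ \LSN_D(\eta)\ \le\ 2t\,\eta^{1-1/2t}
 \qquad\text{for all }\ 2t\le D\le c\,\frac{\log d}{\log\log d}.
\]
Here $c>0$ does not depend on $d$. The lower bound holds for every reweighting that keeps half the mass. So the certified rate can stall at any prescribed exponent of Li's frontier, while the true rate is $O(\eta\sqrt{\log(1/\eta)})$.

\paragraph{Collapse to degree $2$.}
At $t=1$ the result is exact (Theorem~\ref{thm:collapse}). On one sequence of laws, and for every nonnegative lower semicontinuous test function, the joint bound at degree $o(\log d/\log\log d)$ converges to the degree-$2$ bound. For instance, the certified tail beyond $c>0$ converges to $\lambda_2(c)=1/(1+c^2)$.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A lifting theorem} (Theorem~\ref{thm:lift}). Every standardized polynomial of a Gaussian is a pseudo-marginal of a law whose true marginals are all nearly Gaussian.
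\item \textbf{Three unconditional barriers} for joint certificates (Theorems~\ref{thm:band}, \ref{thm:outlier} and~\ref{thm:collapse}). They hold for the population, so more samples do not remove them.
\item \textbf{A conditional barrier for all efficient algorithms} (Theorem~\ref{thm:eth}), including hardness of proper learning above the degree-$2$ noise rate.
\end{itemize}

\subsection{Technical overview}

\paragraph{(a) A subspace that appears to contain a rank-one matrix.}
We start from a space $V$ of symmetric matrices, each with operator norm much smaller than its Frobenius norm, for which SoS cannot refute that $u\otimes u\in V$ for some unit $u$. Such spaces come from the theory of unentangled quantum proofs.

\paragraph{(b) Gaussian chaos turns rank into the shape of a marginal.}
A data point lists the Hermite features of a Gaussian vector $G$, projected onto the tensors compatible with $V$. A true direction is then a Gaussian polynomial with small contractions, and is therefore nearly Gaussian. The apparent vector $u$ supplies the features $h_j(u\cdot G)$, whose linear combinations give any polynomial $\phi(u\cdot G)$.

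\paragraph{(c) Choosing the polynomial.}
The polynomial $-h_2$ is bounded above, which empties a band. The $2t$-th moment of a high-order $h_m$ comes mostly from a short range of large values, which gives the exponent $1-1/2t$. Density of polynomials in $L^2$ gives the collapse.

\paragraph{Scope.}
Our instances are not claimed to be log-concave, and the outlier barrier is impossible for a single log-concave law by \citet{Storozhenko26}. Their samples are mixtures with polynomially many components (Remark~\ref{rem:sample}). The unconditional bounds concern the certificates of Definition~\ref{def:cert}, except that Theorem~\ref{thm:band}(iii) covers arbitrary SoS refutations. The bounds for general algorithms assume ETH.

\subsection{Related work}
The closest work is that of \citet{HL19}, building on \citet{BBHKSZ12}. Under the Small-Set Expansion Hypothesis, they show that it is hard to certify moment bounds, or resilience better than order $\sqrt\eta$. That is a conditional counterpart of two special cases of Theorem~\ref{thm:collapse}. \citet{HNW19} prove unconditional SoS gaps for separable states and the $2\to4$ norm, using \citet{ABDFS09} and \citet{HM13}. Ingredient (a) is essentially theirs, and we reprove it in the form we need. The central limit phenomenon in (b) is due to \citet{NP05}, and we use its quantitative form from \citet{NP12}. What is new here is the lifting theorem and the barriers drawn from it.

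\section{Preliminaries}

\paragraph{Notation.}
The variables $g,g'$ are independent standard Gaussians, and $h_j$ is the $j$-th orthonormal Hermite polynomial. For a function, $\|\cdot\|_p$ is its Gaussian $L^p$ norm. For a tensor, $\|\cdot\|$ is the Euclidean norm of its entries. We write $P_V$ for orthogonal projection onto $V$, and $\mathcal M_2$ for the set of laws on $\R$ with mean $0$ and variance $1$. A band is a compact interval of positive length. Exponents such as $1/2t$ mean $1/(2t)$, and SoS degrees are even.

\begin{definition}[Nearly Gaussian law]
A random vector $X\in\R^d$ is \emph{$(k,\eps)$-Gaussian} if it has mean $0$, covariance $I$ and finite moments, and every unit vector $w$ satisfies
\[
 \mathrm{TV}(w\cdot X,g)\le\eps,\qquad |\E(w\cdot X)^j-\E g^j|\le\eps\,\E|g|^j\quad(j\le k).
\]
\end{definition}

\paragraph{Joint certificates.}
A one-directional certificate bounds a test function by a polynomial and evaluates that polynomial on the moments \citep[Definition 2.1]{Li26}. We formalize the joint version by asking that the resulting inequality be proved by SoS in $w$, as in Li's reweighting step.

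\begin{definition}[Joint certificate]\label{def:cert}
Let $f:\R\to[0,\infty)$ and $q:\R^d\to[0,1]$ be measurable. A \emph{degree-$D$ joint certificate} of $\sup_{\|w\|=1}\E[q(X)f(w\cdot X)]\le\beta$ consists of a univariate polynomial $p\ge f$ of degree at most $D$ and an identity
\[
 \beta-\E[q(X)\,p(w\cdot X)]=\sum_i s_i(w)^2+r(w)(\|w\|^2-1)
\]
whose terms have degree at most $D$. Let $\Joint_D(f;q)$ be the infimum of such $\beta$. We omit $q$ when $q\equiv1$.
\end{definition}

The certifiable mass of a band $B$ is $1-\Joint_D(1-\mathbf 1_B)$. Li's reweighting step looks for weights with a certificate for $f(y)=p(y)=y^{2t}$. A joint certificate specializes to each direction, so one-directional barriers apply to it automatically. The question is how much worse it can be.

\paragraph{The certified dirty gradient.}
A corrupted set $S$ of mass $\eta$ contributes at most its linear sum norm, $\sup_{\|w\|=1}\E[q\mathbf 1_S|w\cdot X|]$, to the hinge gradient. Since $|y|\le\theta+(|y|-\theta)_+$, this is at most
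\[
 \LSN_D(\eta;q):=\inf_{\theta\ge0}\Big\{\eta\theta+\Joint_D\big((|\cdot|-\theta)_+;q\big)\Big\}.
\]
This bound is at least as strong as the H\"older bound used by \citet{Shen25} and \citet{Li26}. Indeed, Young's inequality gives $|y|\le(1-\frac1{2t})R+y^{2t}/(2tR^{2t-1})$. Taking $R=A\eta^{-1/2t}$ shows that a certificate with $p(y)=y^{2t}$ and $\beta=A^{2t}$ yields
\begin{equation}\label{eq:holder}
 \LSN_D(\eta;q)\le A\,\eta^{1-1/2t}.
\end{equation}

\paragraph{Pseudo-expectations.}
A degree-$s$ pseudo-expectation $\pE$ is a linear functional on polynomials of degree at most $s$ that is nonnegative on squares and has $\pE1=1$. It \emph{satisfies} equations $e_i=0$ if it vanishes on every multiple $r_ie_i$ of degree at most $s$. For polynomials with a common degree bound, $f\equiv f'$ means that $f-f'$ is a sum of such multiples, each within that bound. Congruences may be multiplied, and their degree bounds add. A \emph{pseudo-direction} is a pseudo-expectation in $w\in\R^d$ satisfying $\|w\|^2=1$.

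\subsection{Auxiliary results}
The external results used in the proofs are stated in Appendix~\ref{app:facts}. The main text needs only the Hermite tensors $H_j(G)$ of a standard Gaussian vector $G$ (Fact~\ref{fact:chaos}). For a symmetric tensor $T$ of order $j$, put $I_j(T)=\langle H_j(G),T\rangle$. The maps $I_j$ are isometries into $L^2$ with orthogonal ranges, and $I_j(u^{\otimes j})=h_j(u\cdot G)$ for unit $u$.

\section{Pseudo-marginals and the joint ceiling}

In one dimension, a certificate must be valid for every measure with the given moments. A joint certificate must also be valid for the marginal seen by every pseudo-direction.

\subsection{Pseudo-marginals limit joint certificates}

\begin{definition}[Pseudo-marginal]\label{def:pm}
A law $\nu$ on $\R$ is a \emph{$(D,\eps)$-pseudo-marginal} of $X$ if some degree-$D$ pseudo-direction has both of the following properties.
\begin{enumerate}
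\item[(i)] $\E_X\pE\,p(w\cdot X)=\int p\,d\nu$ for every polynomial $p$ of degree at most $D$.
\item[(ii)] With probability at least $1-\eps$, $X$ is \emph{typical}, meaning that $\pE\,p(w\cdot X)\ge(1-\eps)\int p\,d\nu$ for every nonnegative polynomial $p$ of degree at most $D$.
\end{enumerate}
\end{definition}

By (ii), the obstruction is spread over almost all points, so reweighting cannot remove it.

\begin{proposition}[Joint ceiling]\label{prop:ceiling}
Let $\nu$ be a $(D,\eps)$-pseudo-marginal of $X$. Put $\alpha=1$ if $q\equiv1$, and $\alpha=(1-\eps)(\E q-\eps)_+$ otherwise. Then
\[
 \Joint_D(f;q)\ge\alpha\int f\,d\nu .
\]
If $\nu(\{|y|\ge R\})\ge\eta$, then $\LSN_D(\eta;q)\ge\alpha\eta R$.
\end{proposition}

\begin{proof}
Applying $\pE$ to a certificate gives $\beta\ge\E[q(X)\,\pE p(w\cdot X)]$. If $q\equiv1$, use (i) and $p\ge f$. Otherwise, note that $p$ is a nonnegative univariate polynomial, hence a sum of squares. So $\pE p(w\cdot x)\ge0$ for every $x$, and we may discard the atypical points and use (ii). For the last claim, $\eta\theta+\alpha\eta(R-\theta)_+\ge\alpha\eta R$ for all $\theta\ge0$.
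\end{proof}

\subsection{Every Gaussian polynomial is a pseudo-marginal}

Let $V$ be a space of real symmetric $N\times N$ matrices. Call it \emph{$\delta$-flat} if $\|S\|_{\rm op}\le\delta\|S\|$ for all $S\in V$. Define
\[
 V_1=\R^N,\qquad V_j=\Sym^j(\R^N)\cap\big(V\otimes(\R^N)^{\otimes(j-2)}\big)\quad(j\ge2).
\]
Fix a nonempty $J\subseteq\{1,\dots,m\}$, a number $a\in(0,1]$, and $d\ge d_0:=\sum_{j\in J}\dim V_j$. With independent standard Gaussian vectors $G\in\R^N$, $G'\in\R^{d_0}$ and $G''\in\R^{d-d_0}$, set
\begin{equation}\label{eq:X}
 Y=\big(P_{V_j}H_j(G)\big)_{j\in J},\qquad X=\big(aY+\sqrt{1-a^2}\,G',\ G''\big)\in\R^d .
\end{equation}
This vector is centered and isotropic. Call $\phi=\sum_{j\in J}\phi_jh_j$ \emph{admissible} if $\sum_j\phi_j^2=1$, and let $\nu_{\phi,a}$ be the law of $a\phi(g)+\sqrt{1-a^2}\,g'$.

\begin{theorem}[Lifting]\label{thm:lift}
For each $m$ there is a constant $C_m$ with the following property. Let $J$ and $a$ be as above, let $D,k\ge2$ and $\eps\in(0,\frac12)$, and suppose
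\[
 d\ge(k/\eps)^{C_mD\log D}.
\]
Then there is a space $V$ for which the vector $X$ in \eqref{eq:X} is $(k,\eps)$-Gaussian and has $\nu_{\phi,a}$ as a $(D,\eps)$-pseudo-marginal for every admissible $\phi$.
\end{theorem}

\begin{proof}[Proof sketch]
Take the flat space $V$ and the pseudo-expectation in $u$ given by Lemma~\ref{lem:flat}. Flatness makes $X$ nearly Gaussian (Lemma~\ref{lem:clt}). The pseudo-direction is $w=(\phi_jP_{V_j}u^{\otimes j})_{j\in J}$, for which $w\cdot Y\equiv\phi(u\cdot G)$. The full proof is in Appendix~\ref{app:lift}.
\end{proof}

For fixed $m,k,\eps$, the theorem allows $D=\Omega(\log d/\log\log d)$. For fixed $m$ and $D$, it allows $k=1/\eps=d^{\Omega(1)}$.

\section{Consequences: barriers for the joint program}

Each barrier comes from a choice of $J$, $a$ and $\phi$.

\subsection{The band barrier}

\begin{theorem}[Band barrier]\label{thm:band}
Fix $k\ge2$ and $\eps\in(0,\frac12)$. There is $c>0$ such that, for all large $d$, some $(k,\eps)$-Gaussian $X\in\R^d$ has the following properties for every $D\le c\log d/\log\log d$.
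\begin{enumerate}
\item[(i)] For every $t\ge1$, the form $(4t)^{2t}\|w\|^{2t}-\E(w\cdot X)^{2t}$ is a sum of squares.
\item[(ii)] No degree-$D$ joint certificate proves positive mass for any band disjoint from $[-1/\sqrt2,1/\sqrt2]$.
\item[(iii)] For any points $x_1,\dots,x_n$ in the support of $X$, the system
\[
 \|w\|^2=1,\qquad w\cdot x_i\le1/\sqrt2\quad(i\le n)
\]
has no degree-$D$ SoS refutation, even if products of the inequalities are allowed.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Take $J=\{2\}$, $a=1$ and $\phi=-h_2$. Then $w\cdot X\equiv(1-(u\cdot G)^2)/\sqrt2$, so every slack $1/\sqrt2-w\cdot x_i$ is congruent to a square. See Appendix~\ref{app:barriers}.
\end{proof}

\begin{example}[Degree $6$ in each direction]
Let $p(y)=(y-1)(4-y)y^2(y+2)^2/1296$. Then $p\le\mathbf 1_{[1,4]}$ and $\E p(g)=5/1296$. For $k=6$ and small $\eps$, it follows that $\E p(w\cdot X)\ge1/300$ for every unit $w$. By (ii), an SoS proof that this sextic is positive on the sphere needs degree $\Omega(\log d/\log\log d)$. By Fact~\ref{fact:moment}(a), a separation between constant degree and this degree holds for every fixed band in (ii).
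\end{example}

\subsection{The degree-$2t$ outlier barrier}

\begin{theorem}[Degree-$2t$ outlier barrier]\label{thm:outlier}
Fix $t\ge2$, $0<\eta\le e^{-5t}$, $k\ge2$ and $0<\eps\le\frac1{20}$. There is $c>0$ such that, for all large $d$, some $(k,\eps)$-Gaussian $X\in\R^d$ has the following properties.
\begin{enumerate}
\item[(i)] The form $(2t)^{2t}\|w\|^{2t}-\E(w\cdot X)^{2t}$ is a sum of squares. Hence $\LSN_{2t}(\eta)\le2t\,\eta^{1-1/2t}$.
\item[(ii)] For every $D\le c\log d/\log\log d$ and every $q$ with $\E q\ge\frac12$,
\[
 \LSN_D(\eta;q)\ \ge\ \frac{t\,\eta^{1-1/2t}}{60\log^{1/4t}(1/\eta)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Take $J=\{m\}$ with $m$ of order $\log(1/\eta)/t$, and choose $a$ so that $a\|h_m\|_{2t}\le t$. Lemma~\ref{lem:hyper} gives (i). By Lemma~\ref{lem:hermite}, the pseudo-marginal has mass at least $\eta$ beyond
\begin{equation}\label{eq:R}
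 R=\frac t{20}\Big(\eta\sqrt{\log(1/\eta)}\Big)^{-1/2t}.
\end{equation}
Proposition~\ref{prop:ceiling} then gives (ii). See Appendix~\ref{app:barriers}.
\end{proof}

\begin{remark}[Comparison with one direction]
If $k\ge2\log(1/\eta)+2$, H\"older's inequality in each direction shows that the true linear sum norm is $O(\eta\sqrt{\log(1/\eta)})$. The certified bounds in (i) and (ii) differ by an absolute constant whenever $\log(1/\eta)\le e^{t}$. In terms of tails, for fixed $t$ the joint certificates leave room for mass of order $R^{-2t}/\sqrt{\log R}$ beyond $R$. This is within a factor $O_t(\sqrt{\log R})$ of the Gaussian Christoffel value $\lambda_{t+1}(R)$, even at degrees far above $2t$.
\end{remark}

\begin{remark}[Finite samples]\label{rem:sample}
Both barriers apply to the empirical law that the algorithm receives. Take $n\ge d^{k+1}$ samples. Since $\E\|X\|^{2j}=O(d^j)$, with probability $1-o(1)$ the empirical moment tensors of order at most $k$ have Euclidean error $o(1)$. A form of degree $2t$ whose coefficient tensor has norm $\zeta$ is SoS-bounded by $\zeta\|w\|^{2t}$. So the moment estimates, and the certificates with $2t\le k$, persist up to $o(1)$.

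With probability $1-o(1)$, at least a $1-2\eps$ fraction of the points are typical, which is all that the proof of Theorem~\ref{thm:outlier}(ii) uses. Theorem~\ref{thm:band}(iii) already concerns samples. Labels do not enter the certificates, and a margin can be carried by an extra coordinate that the pseudo-direction ignores.
\end{remark}

\subsection{Collapse to degree $2$}

\begin{theorem}[Collapse]\label{thm:collapse}
Let $2\le D(d)=o(\log d/\log\log d)$. There are $(k_d,\eps_d)$-Gaussian vectors $X_d\in\R^d$, with $k_d\to\infty$ and $\eps_d\to0$, such that every lower semicontinuous $f:\R\to[0,\infty)$ satisfies
\[
 \lim_{d\to\infty}\Joint_{D(d)}(f)=\sup_{\nu\in\mathcal M_2}\int f\,d\nu=\Joint_2(f).
\]
Moreover, $\LSN_{D(d)}(\eta)\to\sqrt\eta$ for every $\eta\in(0,1)$.
\end{theorem}

\begin{proof}[Proof sketch]
Take $a=1$ and $J=\{1,\dots,m\}$, with $m$ growing slowly. The laws $\nu_{\phi,1}$ become dense in $\mathcal M_2$. See Appendix~\ref{app:barriers}.
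\end{proof}

For $f=\mathbf 1_{(c,\infty)}$ with $c>0$, the limit is Cantelli's bound $1/(1+c^2)=\lambda_2(c)$. Every band of half-width less than $1$, central or not, is missed by some two-point law in $\mathcal M_2$, so its certifiable mass tends to $0$.

\subsection{Beyond Sum-of-Squares}

\begin{theorem}[Barrier for general algorithms]\label{thm:eth}
Assume randomized ETH and fix $c\in(0,1)$. No randomized algorithm running in time $d^{(\log d)^{1-c}}$ does either of the following with success probability $2/3$.
\begin{enumerate}
\item[(a)] For fixed $m,J,a,k,\eps$, given samples from a law of the form \eqref{eq:X}, distinguish the case that $X$ is $(k,\eps)$-Gaussian from the case that every $\nu_{\phi,a}$ is a true marginal of $X$.
\item[(b)] For fixed parameters with $(\gamma/\bar\sigma)^2<\eta<\frac12$, output a homogeneous halfspace with inlier error at most $\frac12-\eta$, whenever the clean law has margin $\gamma$ and $\E xx^\top\preceq\bar\sigma^2I$, and each example is maliciously corrupted with probability $\eta$.
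\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:eth}. The moment certificates of Lemma~\ref{lem:hyper} hold for every $V$, and so in both cases of (a). Thus the band and outlier barriers apply, under ETH, to every sound polynomial-time certifier.

Part (b) matches the degree-$2$ method up to a constant. If $w^\star$ is the target, then by \eqref{eq:holder} the average weighted hinge loss at $w^\star/\gamma$ is $O(\eta+\bar\sigma\sqrt\eta/\gamma)$. This bounds the weight misclassified by the minimizer, and it is small when $\eta$ is a small multiple of $(\gamma/\bar\sigma)^2$. The clean laws in (b) are assumed only to have a margin and bounded second moments.

\subsection{Supporting lemmas}

The theorems rest on four lemmas, all proved in Appendix~\ref{app:proofs}.

\begin{lemma}[A flat space with an apparent rank-one element]\label{lem:flat}
There is an absolute constant $C$ such that, for every even $s\ge2$ and $\delta\in(0,\frac12)$, there are $N\le\delta^{-Cs\log s}$, a $\delta$-flat space $V\subseteq\Sym^2(\R^N)$, and a degree-$s$ pseudo-expectation in $u\in\R^N$ that satisfies $\|u\|^2=1$ and $u\otimes u\in V$ and has
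\[
 \|\pE u^{\otimes j}\|\le\delta^s\qquad(1\le j\le s/2).
\]
\end{lemma}

\begin{lemma}[Flat spaces give Gaussian marginals]\label{lem:clt}
There is $C'_m\ge3$ such that, for $k\ge2$ and $\eps\in(0,\frac12)$, the vector \eqref{eq:X} is $(k,\eps)$-Gaussian whenever $V$ is $\delta$-flat with $\delta\le\eps/(C'_mk^{m+3})$.
\end{lemma}

\begin{lemma}[Moment certificates]\label{lem:hyper}
Let $J=\{m\}$ and let $V$ be arbitrary. For $t\ge1$ put $A=2\max\{a\|h_m\|_{2t},\sqrt t\}$. Then $A^{2t}\|w\|^{2t}-\E(w\cdot X)^{2t}$ is a sum of squares.
\end{lemma}

\begin{lemma}[Norms and tails of Hermite polynomials]\label{lem:hermite}
For $m,t\ge2$ put $\Lambda_m=m^{-1/4}(2t-1)^{m/2}$ and $y_m=2t\sqrt{m/(2t-1)}$. Then
\[
 \|h_m\|_{2t}\le3\Lambda_m,\qquad h_m(y)\ge e^{-1/2}\Lambda_m\,e^{y_m^2/4t}\quad\text{for all }y\ge y_m .
\]
\end{lemma}

\section{Discussion}

\subsection{Context and comparisons}

\paragraph{Certifiable moments.}
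Subgaussian laws have moment certificates of every degree \citep{DHPT24}, and so do log-concave laws \citep{Storozhenko26}. A moment bound of one order can always be certified with a loss polynomial in $d$ \citep{HT26}. Theorems~\ref{thm:band} and~\ref{thm:outlier} ask what follows once a moment certificate exists and the marginals are nearly Gaussian. Certificates of all degrees do not yield a band certificate. A certificate of degree $2t$ does not yield a better outlier exponent at higher degree.

\paragraph{Mixtures.}
\citet[Lemma 4.14]{Li26} states moment certificates for mixtures of $K$ log-concave laws with a constant independent of $K$. The proof there bounds the spread of each component by the average spread, which costs a factor depending on $K$. Our empirical laws are balanced mixtures of polynomially many point masses, so they do not conflict with the lemma when $K$ is bounded.

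\paragraph{Lower bounds from small samples.}
\citet{DKPP24} show that SoS of degree $(\log d)^{1/2-o(1)}$ cannot exclude a non-Gaussian direction in a Gaussian sample of limited size. That obstruction disappears as the sample grows. Ours is a property of the population.

\subsection{Open problems}
\begin{itemize}
\item \textbf{The logarithm.} Can the factor $\log^{1/4t}(1/\eta)$ be removed from Theorem~\ref{thm:outlier}?
\item \textbf{Exact moment matching.} For $t\ge2$, is there a version of Theorem~\ref{thm:collapse} in which the first $2t$ moment tensors are exactly Gaussian and the limit is the degree-$2t$ moment bound?
\item \textbf{Higher degree.} The degree $\log d/\log\log d$ is inherited from the SoS gap for separable states. We do not know whether the barriers persist to degree $d^{\Omega(1)}$.
\end{itemize}

\subsection{Conclusion}
The Christoffel function describes what moments prove about one direction. Joint certificates are also limited by pseudo-marginals, and these can approximate any standardized law while every true marginal is nearly Gaussian. A guarantee that higher degree improves the reweighting program must therefore use more than a fixed number of moments of each marginal.

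\appendix
\section{Deferred proofs}\label{app:proofs}

We prove the four lemmas, then the lifting theorem, then its consequences.

\subsection{The flat space}\label{app:flat}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Steps 1--3 attach a space $V^0$ to any 3CNF formula, and show that it is $\delta$-flat if every assignment violates at least an $\omega$ fraction of the clauses. They follow the plan of \citet{ABDFS09} and \citet{HM13}. Step 4 follows \citet{HNW19}. A subscript $\CC$ denotes complexification, and complex inner products are conjugate-linear in the first argument.

\emph{Step 1 (a linear space far from sign vectors).}
Let the formula have variables $z_1,\dots,z_n$ and $M/6$ clauses. Regard a literal as a linear form $\pm z_i$, with $+1$ meaning true. Add a variable $z_0$ and a variable $z_C$ for each clause $C$. To a clause with literals $l_1,l_2,l_3$, attach the six linear forms
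\[
 z_0,\quad l_1,\quad l_2,\quad l_3,\quad z_C,\quad l_1+l_2+l_3-z_0-z_C .
\]
Let $E\subseteq\R^M$ be the range of the map given by all these forms. If the assignment satisfies $C$, $z_0=1$, and $z_C$ is the majority of the literals, then all six forms equal $\pm1$.

For a unit vector $v\in E_\CC$, put $\mu=\frac1M\sum_jv_j^2$ and $\beta=\sum_j|v_j^2-\mu|$. We claim that
\begin{equation}\label{eq:beta}
 \beta\ge\omega/4 .
\end{equation}
Multiply $v$ by a phase so that $\mu\ge0$. The triangle inequality gives $M\mu\ge1-\beta$, so we may assume $\mu>0$. Let $e_j$ be the distance from $v_j$ to $\{\pm\sqrt\mu\}$. Then $|v_j^2-\mu|\ge\sqrt\mu\,e_j$.

Choose values of the variables that produce $v$, and round each to the nearest of $\pm\sqrt\mu$. Dividing by the rounded value of $z_0$ gives a Boolean assignment. In a violated clause, the sixth form at the rounded point has modulus $3\sqrt\mu$ or $5\sqrt\mu$. Rounding moved that form by at most the sum of the other five $e_j$. So the six $e_j$ of this clause sum to at least $2\sqrt\mu$. Therefore $\beta\ge2\mu\cdot\omega M/6\ge\omega(1-\beta)/3$, which gives \eqref{eq:beta}.

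\emph{Step 2 (a tensor space far from products).}
Let $r=\lceil4096\sqrt M/\omega^2\rceil$ and
\[
 W=\big\{T\in\Sym^r(E):\ T_{j\,j\,i_3\cdots i_r}\text{ does not depend on }j\big\}.
\]
We claim that $|\langle v^{\otimes r},T\rangle|\le\frac12$ for all unit $T\in W_\CC$ and unit $v\in\CC^M$. By projecting, we may assume $v\in E_\CC$.

Let $\sigma_j$ be the phase of $v_j^2-\mu$, and let $Q$ be the diagonal $2$-tensor with entries $\sigma_j-\frac1M\sum_i\sigma_i$. Then $Q$ is traceless, $\|Q\|\le\sqrt M$, $\|Q\|_{\rm op}\le2$, and $\langle v\otimes v,Q\rangle=\beta$. Decompose
\[
 Q=\beta\,v\otimes v+v\otimes v'+v'\otimes v+Q',\qquad v'\perp v,\quad Q'\in\Sym^2(v^\perp),
\]
where $\|v'\|\le2$ and $\|Q'\|\le\sqrt M$. Since $Q$ is diagonal and traceless, $T$ is orthogonal to $Q\otimes v^{\otimes(r-2)}$, and hence to its symmetrization.

The symmetrization of $v'\otimes v^{\otimes(r-1)}$ is an average of $r$ orthogonal tensors of norm $\|v'\|$. That of $Q'\otimes v^{\otimes(r-2)}$ is an average of $\binom r2\ge r^2/4$ orthogonal tensors of norm $\|Q'\|$. Thus
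\[
 \beta\,|\langle v^{\otimes r},T\rangle|\le\frac4{\sqrt r}+\frac{2\sqrt M}r\le\frac\omega8 ,
\]
and \eqref{eq:beta} proves the claim.

\emph{Step 3 (amplification).}
Let $\Pi_r$ and $\kappa$ be as in Fact~\ref{fact:product}. Step 2 and parts (a)--(c) of that fact give
\begin{equation}\label{eq:kappa}
 \|\Pi_r(\psi\otimes\psi')\|^2\le\kappa\|\psi\|^2\|\psi'\|^2\qquad(\psi,\psi'\in W_\CC).
\end{equation}
We show by induction on $\ell$ that the same bound holds for $\Pi_{r\ell}$ on $W_\CC^{\otimes\ell}$, with constant $\kappa^\ell$. Write $\Pi_r=\sum_\xi\xi\xi^*\otimes\xi\xi^*$ by Fact~\ref{fact:product}(d). Let $\psi_\xi\in W_\CC^{\otimes(\ell-1)}$ be the contraction of the first factor of $\psi$ with $\xi^*$. Then
\[
 \|\Pi_{r\ell}(\psi\otimes\psi')\|^2=\sum_\xi\|\Pi_{r(\ell-1)}(\psi_\xi\otimes\psi'_\xi)\|^2\le\kappa^{\ell-1}\sum_\xi\|\psi_\xi\|^2\|\psi'_\xi\|^2 .
\]
Expand $\psi=\sum_i\psi_i\otimes b_i$ and $\psi'=\sum_j\psi'_j\otimes b_j$, where the $b_i$ are orthonormal and $\psi_i,\psi'_j\in W_\CC$. The last sum equals $\sum_{i,j}\|\Pi_r(\psi_i\otimes\psi'_j)\|^2$, so \eqref{eq:kappa} completes the induction.

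Choose $\ell=O(\log(1/\delta))$ with $\kappa^{\ell/2}\le\delta$, and set
\[
 \mathcal H=W^{\otimes\ell},\qquad V^0=\{S\in\mathcal H\otimes\mathcal H:\ \Pi_{r\ell}S=S\}.
\]
The elements of $V^0$ are symmetric. For unit $\psi,\psi'\in\mathcal H$ we have $\langle S,\psi\otimes\psi'\rangle=\langle S,\Pi_{r\ell}(\psi\otimes\psi')\rangle\le\delta\|S\|$. So $V^0$ is $\delta$-flat, and $\dim\mathcal H\le M^{r\ell}$.

\emph{Step 4 (solutions and pseudo-solutions).}
If the formula is instead satisfiable, Step 1 gives $v\in E$ with $v_j^2=1/M$ for all $j$. Then $u=v^{\otimes r\ell}$ is a unit vector in $\mathcal H$ with $u\otimes u\in V^0$.

Now take the formula of Fact~\ref{fact:csp} and its pseudo-expectation, of degree $\Delta=\Omega(n)$. Substitute $z_0=1$ and $z_C=(l_1+l_2+l_3-l_1l_2l_3)/2$ in the linear forms and divide by $\sqrt M$. This gives a cubic map $v(z)\in E$. Each $v_j^2-1/M$ has degree at most $6$, involves only the variables of one clause, and vanishes on the assignments satisfying that clause. Its multilinear reduction is therefore a scalar multiple of the clause polynomial. So we obtain a pseudo-expectation in $v\in E$, of degree $\lfloor\Delta/3\rfloor$, that satisfies $v_j^2=1/M$ for all $j$.

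Take the product of $\ell$ copies, in variables $v^{(1)},\dots,v^{(\ell)}$. It is defined up to degree $\lfloor\Delta/3\rfloor$ in each block separately. It is nonnegative on squares, because its moment matrix is a Kronecker product of positive semidefinite matrices. Put
\[
 u=\bigotimes_{i\le\ell}P_W\big((v^{(i)})^{\otimes r}\big)\in\mathcal H .
\]
On $v^{\otimes r}$, each equation defining $W$ evaluates to $v_j^2-v_{j'}^2$ times a monomial. Hence $u\equiv\bigotimes_i(v^{(i)})^{\otimes r}$, with degree $r$ in each block. The right side has squared norm congruent to $1$, and its tensor square is fixed by $\Pi_{r\ell}$ identically. Consequently $\|u\|^2\equiv1$ and $\Pi_{r\ell}(u\otimes u)\equiv u\otimes u$.

Whenever $rs\le\Delta/3$, we thus have a degree-$s$ pseudo-expectation $\pE_0$ in $u$ satisfying $\|u\|^2=1$ and $u\otimes u\in V^0$. Since $M=O(n)$ and $r=O(\sqrt n)$, some $n=O(s^2)$ suffices. Then $\log\dim\mathcal H=O(s\log s\log(1/\delta))$.

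\emph{Step 5 (spreading).}
Let $L=\lceil\delta^{-2s}\rceil$ and $\R^N=\mathcal H^{\oplus L}$. Let $V$ consist of the block-diagonal matrices with blocks in $V^0$. This space is $\delta$-flat. Let $\pE$ place $u$ in a uniformly random block, according to $\pE_0$. For $1\le j\le s/2$, positivity gives $\|\pE_0u^{\otimes j}\|^2\le\pE_0\|u\|^{2j}=1$. Different blocks give orthogonal tensors, so $\|\pE u^{\otimes j}\|^2\le1/L$.
\end{proof}

\subsection{True marginals}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
Fix a unit vector $w$. As a function of the Gaussian vector $(G,G',G'')$,
\[
 F:=w\cdot X=\sum_{j=1}^mI_j(T_j),\qquad\sum_j\|T_j\|^2=1,\qquad T_j\in V_j\ \text{ for }j\ge2 .
\]

\emph{Step 1 (flattenings).}
Let $1\le i<j$. By symmetry, $T_j$ is fixed by the projection $P_V$ acting on factors $i$ and $i+1$. Take unit tensors $\psi,\psi'$ of orders $i$ and $j-i$. Using orthonormal bases of the other factors, write $\psi=\sum_\alpha b_\alpha\otimes\psi_\alpha$ and $\psi'=\sum_\beta\psi'_\beta\otimes b'_\beta$, with $\psi_\alpha,\psi'_\beta\in\R^N$. Flatness gives
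\[
 \langle T_j,\psi\otimes\psi'\rangle^2\le\|T_j\|^2\sum_{\alpha,\beta}\|P_V(\psi_\alpha\otimes\psi'_\beta)\|^2\le\delta^2\|T_j\|^2 .
\]
So every nontrivial matrix flattening of $T_j$ has operator norm at most $\delta$.

\emph{Step 2 (total variation).}
A contraction $T_i\otimes_rT_j$ with $1\le r<\max(i,j)$ is a product of two flattenings, at least one of them nontrivial. Its norm is therefore at most $\delta$. Fact~\ref{fact:chaos}(d) gives $\|\Gamma-1\|_2=O_m(\delta)$. Let $K$ be the even number in $\{k,k+1\}$. By hypercontractivity, $\zeta:=\|\Gamma-1\|_K=O_m(K^m\delta)$. Choose $C'_m$ so that $K^{5/2}\zeta\le\eps$. Then $\mathrm{TV}(F,g)\le2\zeta\le\eps$.

\emph{Step 3 (moments).}
Write $\mu_j=\E F^j$. For $2\le j\le K$, Fact~\ref{fact:chaos}(d), H\"older's inequality and $\|F\|_j\ge1$ give
\begin{equation}\label{eq:rec}
 |\mu_j-(j-1)\mu_{j-2}|=(j-1)\,|\E[(\Gamma-1)F^{j-2}]|\le K\zeta\,\E|F|^j .
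\end{equation}
For even $j$ this yields $\mu_j\le(1-K\zeta)^{-j/2}\E g^j\le2\E g^j$. For odd $j\ge3$ it follows that $\E|F|^j\le\sqrt{\mu_{j-1}\mu_{j+1}}\le2\sqrt K\,\E|g|^j$.

Put $e_j=|\mu_j-\E g^j|/\E|g|^j$. Since $\E|g|^j=(j-1)\E|g|^{j-2}$, \eqref{eq:rec} gives $e_j\le e_{j-2}+2K^{3/2}\zeta$. As $e_0=e_1=0$, we conclude that $e_j\le K^{5/2}\zeta\le\eps$.
\end{proof}

\subsection{Moment certificates and Hermite estimates}

\begin{proof}[Proof of Lemma~\ref{lem:hyper}]
Write $f\preceq f'$ if $f'-f$ is a sum of squares. We first show that
\begin{equation}\label{eq:chaos-sos}
 \E I_m(T)^{2t}\preceq\|h_m\|_{2t}^{2t}\,\|T\|^{2t}
\end{equation}
as polynomials in the symmetric tensor $T$. Fix a matching $\pi$ in Fact~\ref{fact:chaos}(c). Let $S_i$ be the tensor obtained from the first $i$ copies of $T$ by performing the contractions of $\pi$ among them. Then $S_{i+1}$ is a matrix product of flattenings of $S_i$ and $T$. Lagrange's identity, applied to each entry, gives $\|S_{i+1}\|^2\preceq\|S_i\|^2\|T\|^2$. Hence $\|S_t\|^2\preceq\|T\|^{2t}$.

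The same holds for the tensor $S'_t$ built from the other $t$ copies. After ordering the remaining indices according to $\pi$,
\[
 \mathrm{val}_\pi(T)=\langle S_t,S'_t\rangle\preceq\tfrac12\big(\|S_t\|^2+\|S'_t\|^2\big)\preceq\|T\|^{2t}.
\]
The one-dimensional case of Fact~\ref{fact:chaos}(c) shows that there are $m!^t\|h_m\|_{2t}^{2t}$ matchings. Summing proves \eqref{eq:chaos-sos}.

Now write $w=(T,w'')$, so that $w\cdot X=aI_m(T)+Z$ with $Z$ Gaussian of variance $(1-a^2)\|T\|^2+\|w''\|^2$. Nonnegative binary forms are sums of squares, so $(x+y)^{2t}\preceq2^{2t-1}(x^{2t}+y^{2t})$. Also $\|T\|^{2t}\preceq\|w\|^{2t}$ and $\E Z^{2t}\preceq(2t-1)!!\,\|w\|^{2t}\preceq t^t\|w\|^{2t}$. Combining these with \eqref{eq:chaos-sos} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hermite}]
\emph{The norm.}
For fixed $t$, the order of $\|h_m\|_{2t}$ is due to \citet{LC02}. We need a bound uniform in $t$. The generating function is $e^{zy-z^2/2}=\sum_jz^jh_j(y)/\sqrt{j!}$. On the circle $z=\sqrt{m/(2t-1)}\,e^{i\varphi}$,
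\[
 \|e^{zg-z^2/2}\|_{2t}=\exp\Big(\frac{(2t-1)(\mathrm{Re}\,z)^2+(\mathrm{Im}\,z)^2}2\Big)\le\exp\Big(\frac m2-\frac m3\sin^2\varphi\Big).
\]
Since $\sin\varphi\ge2\varphi/\pi$ on $[0,\pi/2]$, the average of $e^{-m\sin^2\varphi/3}$ is at most $\sqrt{3\pi/(4m)}$. Cauchy's formula, Minkowski's inequality and $m!\le e\,m^{m+1/2}e^{-m}$ now give $\|h_m\|_{2t}\le\sqrt{3\pi e/4}\,\Lambda_m\le3\Lambda_m$.

\emph{The tail.}
Let $\mathrm{He}_j=\sqrt{j!}\,h_j$ and fix $y\ge2\sqrt m$. The ratios $r_j=\mathrm{He}_{j+1}(y)/\mathrm{He}_j(y)$ satisfy $r_0=y$ and $r_j=y-j/r_{j-1}$. The function $\varrho(x)=(y+\sqrt{y^2-4x})/2$ is decreasing on $[0,m]$ and satisfies $\varrho=y-x/\varrho$. By induction, $r_j\ge\varrho(j)>0$ for $j<m$. In particular $\mathrm{He}_m'=m\,\mathrm{He}_{m-1}$ is positive on $[2\sqrt m,\infty)$. Integrating by parts and using $x=\varrho(y-\varrho)$,
\[
 \log\mathrm{He}_m(y)\ge\int_0^m\log\varrho(x)\,dx=m\log\varrho(m)+\tfrac12(y-\varrho(m))^2 .
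\]
At $y=y_m\ge2\sqrt m$ we have $\varrho(m)=\sqrt{m(2t-1)}$ and $y-\varrho(m)=\sqrt{m/(2t-1)}$. Dividing by $\sqrt{m!}$ gives
\[
 h_m(y_m)\ge e^{-1/2}\Lambda_m\exp\Big(\frac m2+\frac m{2(2t-1)}\Big)=e^{-1/2}\Lambda_m\,e^{y_m^2/4t}.
\]
Monotonicity extends the bound to $y\ge y_m$.
\end{proof}

\subsection{The lifting theorem}\label{app:lift}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Apply Lemma~\ref{lem:flat} with $s=2mD$ and $\delta=\eps/(C'_mk^{m+3})$. Then $d_0\le mN^m\le(k/\eps)^{C_mD\log D}$ for a suitable $C_m$. By Lemma~\ref{lem:clt}, $X$ is $(k,\eps)$-Gaussian.

\emph{The pseudo-direction.}
Let $w(u)=(\phi_jP_{V_j}u^{\otimes j})_{j\in J}$, padded with zeros. For $j\ge2$, the orthogonal complement of $V_j$ is $\Sym^j(\R^N)^\perp+V^\perp\otimes(\R^N)^{\otimes(j-2)}$. Pairing $u^{\otimes j}$ with the first summand gives zero. Pairing it with the second gives multiples of the equations $u\otimes u\in V$. Hence $P_{V_j}u^{\otimes j}\equiv u^{\otimes j}$, and $\|w(u)\|^2\equiv1$. The map $w(u)$ has degree at most $m$, so $f\mapsto\pE f(w(u))$ is a degree-$D$ pseudo-direction. By Fact~\ref{fact:chaos}(a), for all values of $G,G',G''$,
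\begin{equation}\label{eq:cong}
 w\cdot X\equiv a\,\phi(u\cdot G)+\sqrt{1-a^2}\;w\cdot G' .
\end{equation}

\emph{Property (i).}
For $\deg p\le D$, expand
\[
 P(y,y'):=p\big(a\phi(y)+\sqrt{1-a^2}\,y'\big)=\sum_{i+mj\le mD}P_{ij}\,h_i(y)h_j(y').
\]
Here $P_{00}=\int p\,d\nu_{\phi,a}$. By \eqref{eq:cong} and Fact~\ref{fact:chaos}(a),
\[
 \pE\,p(w\cdot X)=\sum_{i,j}P_{ij}Z_{ij},\qquad Z_{ij}=\big\langle H_i(G)\otimes H_j(G'),\ \pE[u^{\otimes i}\otimes w^{\otimes j}]\big\rangle .
\]
We have $Z_{00}=1$, and every other $Z_{ij}$ has mean zero. This proves (i) of Definition~\ref{def:pm}.

\emph{Property (ii).}
For $(i,j)\ne(0,0)$ with $i+mj\le mD$,
\[
 \E Z_{ij}^2=\sum_{n_1,\dots,n_j\in J}\phi_{n_1}^2\cdots\phi_{n_j}^2\,\big\|\pE u^{\otimes(i+n_1+\dots+n_j)}\big\|^2\le\delta^{2s},
\]
because each tensor order lies between $1$ and $s/2$. Let $Z^2$ be the sum of these $Z_{ij}^2$, with $Z\ge0$. It does not depend on $p$, and $\E Z^2\le s^2\delta^{2s}$.

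If $p\ge0$, then $P\ge0$, and Fact~\ref{fact:chaos}(b) gives $\|P\|_2\le3^{s/2}P_{00}$. By Cauchy--Schwarz,
\[
 |\pE\,p(w\cdot X)-P_{00}|\le3^{s/2}Z\,P_{00}.
\]
So $X$ is typical unless $3^{s/2}Z>\eps$. By Markov's inequality, that event has probability at most $3^ss^2\delta^{2s}/\eps^2\le(3\delta)^{2s}/\eps^2\le\eps$.
\end{proof}

\subsection{The three barriers}\label{app:barriers}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Apply Theorem~\ref{thm:lift} with $m=2$, $J=\{2\}$, $a=1$ and the largest permitted $D$. Part (i) follows from Lemma~\ref{lem:hyper} and $\|h_2\|_{2t}\le2t-1$.

Since $h_2(y)=(y^2-1)/\sqrt2$, a band as in (ii) has mass zero under one of the pseudo-marginals $\nu_{\pm h_2,1}$. Proposition~\ref{prop:ceiling} gives $\Joint_D(1-\mathbf 1_B)\ge1$, which is (ii).

For (iii), take $\phi=-h_2$. If $x_i$ arises from the value $G_i$ of $G$, then \eqref{eq:cong} gives $1/\sqrt2-w\cdot x_i\equiv(u\cdot G_i)^2/\sqrt2$. Any product of such slacks with a square, of total degree at most $D$ in $w$, is thus congruent to a square of degree at most $2D\le s$ in $u$. Its pseudo-expectation is nonnegative. By continuity the same holds for all points of the support. Applying $\pE$ to a refutation would therefore give $-1\ge0$.
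\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outlier}]
We use the notation of Lemma~\ref{lem:hermite} and the standard bounds
\[
 e^{-y^2/2}/(4y)\le\Pr[g\ge y]\le e^{-y^2/2}\qquad(y\ge2).
\]
Since $y_2^2\le16t/3$ and $\eta\le e^{-5t}$, we have $\Pr[g\ge y_2]\ge2\eta$. Let $m\ge2$ be the largest integer with $\Pr[g\ge y_m]\ge2\eta$. Then $y_{m+1}^2\le\frac32y_m^2\le3\log(1/\eta)$ and $(y_{m+1}^2-y_m^2)/4t\le\frac23$. Maximality of $m$ gives $e^{y_{m+1}^2/2}\ge1/(8\eta y_{m+1})$. Therefore
\begin{equation}\label{eq:ym}
 e^{y_m^2/4t}\ge e^{-2/3}\Big(8\sqrt3\,\eta\sqrt{\log(1/\eta)}\Big)^{-1/2t}.
\end{equation}

Put $a=t/(3\Lambda_m)$, which is at most $1$ because $\Lambda_m\ge\Lambda_2\ge t$. Apply Theorem~\ref{thm:lift} with $J=\{m\}$, $\phi=h_m$ and the largest permitted $D$. By Lemma~\ref{lem:hermite}, $a\|h_m\|_{2t}\le t$. Lemma~\ref{lem:hyper} and \eqref{eq:holder} give (i).

The event $\{g\ge y_m,\ g'\ge0\}$ has probability at least $\eta$. On this event, Lemma~\ref{lem:hermite} and \eqref{eq:ym} give
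\[
 a h_m(g)+\sqrt{1-a^2}\,g'\ \ge\ \frac t3\,e^{-7/6}(8\sqrt3)^{-1/4}\Big(\eta\sqrt{\log(1/\eta)}\Big)^{-1/2t}\ \ge\ R,
\]
with $R$ as in \eqref{eq:R}. In Proposition~\ref{prop:ceiling} we have $\alpha\ge(1-\eps)(\frac12-2\eps)\ge\frac13$, which leaves the slack used in Remark~\ref{rem:sample}. Hence $\LSN_D(\eta;q)\ge\eta R/3$, which is (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Since $D\log D=o(\log d)$, we can let $m=m(d)\to\infty$ so slowly that $m^{2C_mD\log D}\le d$. Apply Theorem~\ref{thm:lift} with $J=\{1,\dots,m\}$, $a=1$, $k=m$ and $\eps=1/m$.

By the quantile transform, each $\nu\in\mathcal M_2$ is the law of $\psi(g)$ for some $\psi$ with mean $0$ and $\|\psi\|_2=1$. The normalized Hermite truncations of $\psi$ are admissible for large $m$ and converge to $\psi$ in $L^2$. So their laws $\nu_m$ converge weakly to $\nu$. Proposition~\ref{prop:ceiling} and the portmanteau theorem give
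\[
 \liminf_d\Joint_{D(d)}(f)\ge\liminf_m\int f\,d\nu_m\ge\int f\,d\nu .
\]
Conversely, a quadratic $p(y)=p_0+p_1y+p_2y^2$ has $\E p(w\cdot X)=p_0+p_2\|w\|^2$. Fact~\ref{fact:moment}(b) then gives $\Joint_D(f)\le\Joint_2(f)=\sup_{\nu\in\mathcal M_2}\int f\,d\nu$.

Finally, for each $R<\eta^{-1/2}$ some $\nu\in\mathcal M_2$ has $\nu(\{|y|>R\})>\eta$. The same holds for $\nu_m$ when $m$ is large, so $\liminf_d\LSN_{D(d)}(\eta)\ge\eta R$. The upper bound $\sqrt\eta$ is \eqref{eq:holder} with $t=1$.
\end{proof}

\subsection{General algorithms}\label{app:eth}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
(a) Take a 3CNF formula with $n$ variables and $O(n)$ clauses, and apply the gap reduction of Fact~\ref{fact:eth}. Build $V=V^0$ by Steps 1--3 of Appendix~\ref{app:flat}, with the constant $\delta$ of Lemma~\ref{lem:clt}. Form $X$ in dimension
\[
 d=mM^{r\ell m}=\exp(\sqrt n\,\mathrm{polylog}\,n).
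\]
All the spaces are defined by explicit integer linear systems of size $\mathrm{poly}(d)$. So $X$ can be sampled in time polynomial in $d$ and the number of bits required.

If the formula is unsatisfiable, then $V$ is $\delta$-flat and $X$ is $(k,\eps)$-Gaussian. If it is satisfiable, Step 4 gives a unit vector $u$ with $u\otimes u\in V$. The unit vector $w=(\phi_ju^{\otimes j})_{j\in J}$ then has marginal exactly $\nu_{\phi,a}$. A distinguisher would decide satisfiability in time $\exp(n^{1-c/2}\,\mathrm{polylog}\,n)=2^{o(n)}$, contrary to ETH.

(b) Rescale so that $\bar\sigma^2=1/(1-\eta)$. Then $\gamma<\sqrt{\eta'/(1-\eta')}$ for some $\eta'<\eta$. There is a two-point law in $\mathcal M_2$ with mass $1-\eta'$ at $\sqrt{\eta'/(1-\eta')}$. Approximating it as in the previous proof gives a fixed $m$ and an admissible $\phi$, for $J=\{1,\dots,m\}$, with $\Pr[\phi(g)\ge\gamma]\ge1-\eta$.

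Run the reduction in (a) with $a=1$ and $\eps=\frac12\eta(\frac12-\eta)$. Give the learner examples $(yX,y)$, where $y$ is an independent uniform sign, and call their law $Q$.

In the satisfiable case, let $P$ be $Q$ conditioned on $w\cdot X\ge\gamma$. Then $(1-\eta)P\le Q$, so $Q$ is a malicious corruption of $P$ at rate $\eta$. The law $P$ has margin $\gamma$ and $\E_Pxx^\top\preceq I/(1-\eta)$. A halfspace with inlier error at most $\frac12-\eta$ has $Q$-error at most
\[
 (1-\eta)(\tfrac12-\eta)+\eta=\tfrac12-2\eps .
\]
In the unsatisfiable case, every homogeneous halfspace has $Q$-error at least $\frac12-\eps$, by the total variation bound. Running the learner a constant number of times and testing its outputs on fresh examples therefore decides satisfiability in time $2^{o(n)}$.
\end{proof}

\section{Auxiliary results}\label{app:facts}

\begin{fact}[Gaussian chaos; \citealp{Janson97,NP12}]\label{fact:chaos}
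Let $G$ be a standard Gaussian vector.
\begin{enumerate}
\item[(a)] There are symmetric tensors $H_j(G)$, with entries polynomial of degree $j$ in $G$, such that $I_j(T)=\langle H_j(G),T\rangle$ satisfies $\E I_i(S)I_j(T)=\mathbf 1_{i=j}\langle S,T\rangle$ for symmetric $S,T$. Moreover $I_j(u^{\otimes j})=\|u\|^jh_j(u\cdot G/\|u\|)$. As a polynomial in $u$, this differs from $h_j(u\cdot G)$ by a multiple of $\|u\|^2-1$ of degree at most $j$.
\item[(b)] A polynomial $P(G)$ of degree $l$ satisfies $\|P\|_p\le(p-1)^{l/2}\|P\|_2$ for $p\ge2$. By interpolation, $\|P\|_2\le3^l\|P\|_1$.
\item[(c)] We have $\E I_m(T)^{2t}=m!^{-t}\sum_\pi\mathrm{val}_\pi(T)$. The sum is over the perfect matchings of the index positions of $2t$ copies of $T$ that never match two positions in the same copy, and $\mathrm{val}_\pi(T)$ is the corresponding full contraction.
\item[(d)] Let $F=\sum_{j=1}^mI_j(T_j)$ have variance $1$, and put $\Gamma=\sum_{i,j}\frac1j\langle\nabla I_i(T_i),\nabla I_j(T_j)\rangle$. Then $\E[Fp(F)]=\E[\Gamma p'(F)]$ for every polynomial $p$, and $\mathrm{TV}(F,g)\le2\E|\Gamma-1|$. By the product formula,
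\[
 \|\Gamma-1\|_2\le O_m(1)\max\big\{\|T_i\otimes_rT_j\|:\ 1\le r\le\min(i,j),\ r<\max(i,j)\big\},
\]
where $\otimes_r$ contracts $r$ pairs of indices and an empty maximum is $0$.
\end{enumerate}
\end{fact}

\begin{fact}[Moment problems; \citealp{Freud71,Isii62}]\label{fact:moment}
(a) For every band $B$, the supremum of $\E p(g)$ over polynomials $p\le\mathbf 1_B$ equals $\Pr[g\in B]$.
(b) For measurable $f:\R\to[0,\infty)$,
\[
 \sup_{\nu\in\mathcal M_2}\int f\,d\nu=\inf\{p_0+p_2:\ p_0+p_1y+p_2y^2\ge f(y)\text{ for all }y\},
\]
where both sides may be infinite.
\end{fact}

\begin{fact}[Product tensors; \citealp{Banach38,HM13}]\label{fact:product}
On $(\CC^M)^{\otimes r}\otimes(\CC^M)^{\otimes r}$, let $\Pi_r$ be the orthogonal projection onto the tensors fixed by each of the $r$ swaps of corresponding factors.
\begin{enumerate}
\item[(a)] For a symmetric tensor $T$, the maximum of $|\langle v_1\otimes\dots\otimes v_r,T\rangle|$ over unit vectors is attained with $v_1=\dots=v_r$.
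\item[(b)] There is an absolute constant $\kappa<1$ such that $\|\Pi_r(\psi\otimes\psi)\|^2\le\kappa$ for every unit $\psi$ whose inner product with each unit product tensor has modulus at most $\frac12$.
\item[(c)] For unit $\psi,\psi'$ with reduced density matrices $\rho_I,\rho'_I$ on the factors $I\subseteq[r]$, we have $\|\Pi_r(\psi\otimes\psi')\|^2=2^{-r}\sum_I\mathrm{tr}(\rho_I\rho'_I)$. This is at most the average of $\|\Pi_r(\psi\otimes\psi)\|^2$ and $\|\Pi_r(\psi'\otimes\psi')\|^2$.
\item[(d)] The projection $\Pi_r$ is a finite sum $\sum_\xi\xi\xi^*\otimes\xi\xi^*$ over vectors $\xi\in(\CC^M)^{\otimes r}$.
\end{enumerate}
\end{fact}

\begin{fact}[SoS gap for 3CNF; \citealp{Grigoriev01,Schoenebeck08}]\label{fact:csp}
There is a constant $\omega>0$ such that, for all large $n$, some 3CNF formula with $n$ variables and $O(n)$ clauses has the following two properties. Every assignment violates at least an $\omega$ fraction of the clauses. There is a pseudo-expectation of degree $\Omega(n)$ satisfying $z_i^2=1$ for each variable and $(1-l_1)(1-l_2)(1-l_3)=0$ for each clause.
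\end{fact}

\begin{fact}[ETH and short PCPs; \citealp{IPZ01,Dinur07}]\label{fact:eth}
The randomized Exponential Time Hypothesis (ETH) implies that 3SAT with $n$ variables and $O(n)$ clauses has no bounded-error algorithm running in time $2^{o(n)}$. There are a constant $\omega>0$ and a polynomial-time map from such formulas to 3CNF formulas with $n\,\mathrm{polylog}\,n$ clauses with two properties. Satisfiable formulas map to satisfiable formulas. Unsatisfiable formulas map to formulas in which every assignment violates at least an $\omega$ fraction of the clauses.
\end{fact}

\end{document}
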